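# Long-Run Distribution of Asynchronous Stochastic Gradient Descent for Analytic Functions: A Sharp Delay Threshold in the SDE Model

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine where Asynchronous Stochastic Gradient Descent (A-SGD) spends its time in the long run, in the stochastic differential equation (SDE) model with constant isotropic noise. The objective is smooth, is analytic near its critical points, has a Lipschitz gradient and bounded sublevel sets, and satisfies the Polyak–Łojasiewicz (PL) condition outside a ball. It may have spurious minima, degenerate saddles and singular sets of minimizers. Let $\eta$ be the learning rate and $T\ge1$ the delay bound. If each gradient is applied exactly once and $n\ge1$ gradients are always pending, the time-averaged long-run law is within $C\sqrt{\eta nT}$, in total variation, of the Gibbs law of the undelayed equation. For constant delay, the resulting threshold $T\asymp\eta^{-1/2}$ is sharp over this class. For arbitrary adapted delays with $\eta T$ small, a slightly smoothed long-run law is within a factor $e^{CT}$ of the Gibbs law on any given ball, and this exponential dependence is attained. The constants depend on the objective but not on $\eta$, although mixing can take time exponential in $1/\eta$.**

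## I. Introduction

Large models are trained by many workers that compute stochastic gradients in parallel. In A-SGD, a server applies each gradient as soon as it arrives:

$$\theta_{j+1}=\theta_j-\eta\big(\nabla f(\theta_{j-\tau_j})+\sigma\zeta_j\big).\tag{1}$$

Here $\tau_j$ is the delay and $\sigma\zeta_j$ is the gradient noise.

Convergence theory asks whether the gradient, or under the PL condition the loss, becomes small. When $f$ has many minima, one also wants to know whether asynchronous training selects the same minima as synchronous training, and with the same probabilities.

Without delay, the SDE model of (1) has an explicit long-run law, the Gibbs law. With delay, the usual perturbation arguments fail. Moving between wells takes $e^{c/\eta}$ steps, while the delay perturbs each step by a power of $\eta$. A bound that multiplies the error per step by the mixing time is therefore vacuous. This work removes that obstacle: *For confining objectives that are analytic near their critical points, we prove that a constant delay $T=o(\eta^{-1/2})$ has no effect on the long-run law of the SDE as $\eta\to0$, and that a delay of order $\eta^{-1/2}$ can change the odds between minima.*

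## II. Previous Work

Our starting point is the work of Dey and Gharesifard [1]. They place a bounded delay inside an SDE, bound its *noise margin* under the global PL condition, and propose wider classes, such as Kurdyka–Łojasiewicz functions, for future study. We use their model but none of their estimates.

In discrete time, [2]–[5] bound the loss for convex objectives or the gradient for nonconvex ones. These results do not say which minimum is selected. Langevin dynamics with delayed gradients is analyzed in [6] for log-concave targets. For nonconvex objectives without delay, the comparison with the Gibbs law in [7] involves the inverse spectral gap, which can be exponentially large in our regime.

The closest global result is [8], for undelayed SGD. It allows much more general noise, and determines the weight of each critical component up to a factor $e^{o(1/\eta)}$. That precision does not give the odds between minima of equal energy. Formal small-delay expansions appear in the physics literature [9], [10]. For singular analytic objectives without delay, the Gibbs law is described by singular learning theory [11], and the motion along the minimizers is studied in [12].

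We borrow several tools: virtual iterates [3], resolution of singularities [11], [13], the level-set method for elliptic equations [14], and the Fisher information bound for invariant measures [15]. Our geometric inequality is modeled on the finite-length theorem of Łojasiewicz and Kurdyka [16]. For finite Markov chains, stability without a spectral gap goes back to [17].

## III. Our Contributions

We compare the long-run law with the Gibbs law across all wells at once. Theorem 1 allows any bounded adapted delay with $\eta T$ small, and loses a factor independent of $\eta$. Theorem 2 gives closeness in total variation when each gradient is applied exactly once and $\eta nT$ is small. Theorem 4 computes exact limits in dimension one. These show that the order of the factor in Theorem 1, and the constant-delay threshold in Theorem 2, cannot be improved.

The main tool is Theorem 3, an inequality for level sets under a Gibbs weight that is uniform in the temperature. It takes the place of the spectral gap.

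*Auxiliary Implications:* For a fixed delay bound, we obtain the exact leading term of the noise margin without a global PL condition (Corollary 1).

## IV. Mathematical Formulation

Following [1], we consider

$$d\theta(t)=-\eta\nabla f(\theta(t-\tau(t)))\,dt+\eta\sigma\,dW(t),\tag{2}$$

where $W$ is a Brownian motion in $\mathbb R^k$, $\sigma>0$ is fixed, and the initial segment is deterministic and continuous. Our results hold for every weak solution. The choice $\tau(t)=t-j+\tau_j$ on $[j,j+1)$ gives an interpolation of (1) with standard Gaussian $\zeta_j$.

Normalize $\min f=0$. The temperature and the Gibbs law are

$$\varepsilon=\frac{\eta\sigma^2}{2},\qquad \pi=\frac{e^{-f/\varepsilon}}{Z},\qquad Z=\int e^{-f/\varepsilon}.$$

A *long-run law* $\nu$ is a weak limit point, as $t\to\infty$, of $t^{-1}\int_0^t\mathrm{Law}(\theta(s))\,ds$. We write $\|\cdot\|$ for the total variation norm and identify measures with their densities.

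**Definition 1. (Conservative delay):** The delay is *conservative with load* $n\in[1,T]$ if there are sets $\Pi(t)\subset[t-T,t]$ of Lebesgue measure $n$, with $\Pi(0)$ deterministic, such that almost surely, for all $t\ge0$ and all continuous $u$,

$$\int_0^tu(s-\tau(s))\,ds=\int_0^tu(s)\,ds+\int_{\Pi(0)}u-\int_{\Pi(t)}u.\tag{3}$$

The set $\Pi(t)$ consists of the times whose gradients are still pending.

**Remark IV.1. (Workers):** The constant delay $T$ is conservative with load $T$. For a second example, let one of $n+1$ workers write during each slot $[j,j+1)$. If that worker last wrote during slot $i$, put $\tau=j-i-1$. Each slot is then read exactly once, and the delay is conservative with load $n$. The scheduler may use the whole past, provided every worker writes at least once in any $T+1$ consecutive slots. •

## V. Long-Run Distribution for Analytic Functions

**Assumption 1. (Lipschitz gradient):** $f\in\mathcal C^\infty(\mathbb R^k)$ and $\nabla f$ is $L$-Lipschitz.

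**Assumption 2. (Analyticity):** $f$ is real analytic near each critical point.

**Assumption 3. (PL condition at infinity):** The sublevel sets of $f$ are bounded, and $\frac12|\nabla f|^2\ge\mu f$ outside some ball, for some $\mu>0$.

**Assumption 4. (Bounded delay):** $\tau$ is progressively measurable and $0\le\tau\le T$, where $T\ge1$.

For example, an analytic loss with bounded gradient and Hessian, plus weight decay, satisfies Assumptions 1–3. Constants $C,c,\delta_0$ may depend on $f$, $\sigma$ and any fixed ball. Unless stated otherwise, they do not depend on $\eta$, $T$, $n$, the delay process or the initial segment.

**Theorem 1. (Arbitrary bounded delays):** Suppose Assumptions 1–4 hold, and fix a ball $B$. There are $C,\delta_0>0$ such that, if $\eta T\le\delta_0$, long-run laws exist, and for each such law $\nu$ there is a probability density $p$ with

$$\|\nu-p\|\le C\sqrt\eta,\qquad e^{-CT}\pi\le p\le e^{CT}\pi\quad\text{on }B.$$

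The density $p$ is the convolution of $\nu$ with a fixed kernel at a scale proportional to $\eta$.

**Theorem 2. (Conservative delays):** Suppose Assumptions 1–4 hold and the delay is conservative with load $n$. Then every long-run law satisfies

$$\|\nu-\pi\|\le C\sqrt{\eta nT}.$$

In particular, $\|\nu-\pi\|\le CT\sqrt\eta$ for the constant delay $T$.

Let $\lambda\in(0,k/2]$ be the real log canonical threshold of $f$, characterized by $Z=\varepsilon^{\lambda+o(1)}$ [11].

**Corollary 1. (Exact noise margin):** Under Assumptions 1–4, for fixed $T$ and $\eta\to0$,

$$\int f\,d\nu=(\lambda+o(1))\,\frac{\eta\sigma^2}{2},$$

uniformly over delay processes and long-run laws.

These results rest on a deterministic inequality. Integrals over level sets are taken with respect to surface measure, and $0/0=0$.

**Theorem 3. (Finite length at every temperature):** Under Assumptions 1–3, for every ball $B$ there is $D<\infty$ such that, for all $\varepsilon>0$ and all $h\in\mathcal C^\infty(\mathbb R^k)$,

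$$\int_{\mathbb R}\frac{\int_{\{h=t\}\cap B}|\nabla h|^{-1}e^{-f/\varepsilon}}{\int_{\{h=t\}}e^{-f/\varepsilon}}\,dt\le D.\tag{4}$$

**Remark V.1. (Why no spectral gap is needed):** The distance between neighboring level sets of $h$ is $dt/|\nabla h|$. By (4), the Gibbs averages of these distances have a bounded sum. We apply this to $h=\log(p/\pi)$, or to a small modification of it. Stationarity bounds the average of $|\nabla h|$ on each level set separately, up to a negligible error. Then (4) bounds the range of $h$, including its variation across barriers. •

## VI. Examples and Sharpness

**Theorem 4. (Exact limits in dimension one):** Let $k=1$, suppose Assumptions 1–3 hold, and let $\eta\to0$ in one of two regimes:

(i) $T\ge1$ is fixed and $\tau(t)=T\,\mathbf 1_J(\theta(t))$ for a compact interval $J$. Put $H(x)=\frac{2T}{\sigma^2}\int_0^x\mathbf 1_Jf'f''$.

(ii) $\tau\equiv T$ and $\eta T^2\to t_0\in(0,\infty)$. Put $H(x)=\frac{t_0}{\sigma^2}\int_0^xf'(f'')^2$.

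Then $\|\nu-\pi_H\|\to0$, where $\pi_H\propto e^{-f/\varepsilon+H}$.

In (i), a weak solution exists by Girsanov's theorem.

### VI-A A Bounded Delay That Changes the Odds

Take $f(x)=(x^2-1)^2/(1+x^2)$, whose Gibbs law weights the minimizers $\pm1$ equally. In regime (i) with $J=[-1,-\frac12]$, the limiting odds in favor of $+1$ are $\exp(Tf'(-\frac12)^2/\sigma^2)$. Hence the exponential dependence on $T$ in Theorem 1 is necessary, and Theorem 2 fails for general bounded delays.

### VI-B The Threshold for Constant Delay

Add $r^{-3/2}\chi(x)\sin(rx)$ to the same $f$, where $0\ne\chi\in\mathcal C_c^\infty(-1,0)$. For large $r$, this creates no critical point and makes $I=\int_{-1}^1f'(f'')^2$ positive. The Gibbs odds still tend to $1$, while in regime (ii) the long-run odds tend to $e^{t_0I/\sigma^2}$. Thus the condition $T=o(\eta^{-1/2})$ cannot be relaxed to $T=O(\eta^{-1/2})$, even though $\eta T\to0$ in both cases.

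## VII. Conclusion and Future Scope

For (2), under Assumptions 1–4, conservative delays preserve the long-run law as $\eta nT\to0$. General bounded delays can bias it however small the learning rate is. Our constants are not explicit in $f$ or $k$, and we do not bound the burn-in time. It remains to treat state-dependent noise and to extend Theorem 2 to the recursion (1), whose interpolation is not conservative.

## Appendix I: Level Sets Under a Monomial Weight

Let $Q=(0,1)^k$, let $\alpha\ne0$ and $\beta$ be vectors of nonnegative integers, and let $s\in\mathbb R$. Put

$$w(y)=y^\beta e^{-sy^\alpha},\qquad dm=w\,dy.$$

Sets $A$ below have the form $\{u>t\}$ or $\{u<t\}$, where $t$ is a regular value of a smooth function $u$ on $Q$. Write $P(A;R)=\int_{\partial A\cap R}w$ and $P(A)=P(A;Q)$. In this appendix, constants depend on $k,\alpha,\beta$ but **not on $s$**.

**Lemma 1. (Isoperimetry on boxes):** For every open box $R=\prod(a_i,b_i)\subset Q$ with sides at most $r$,

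$$\min\{m(A\cap R),m(R\setminus A)\}\le C_0rP(A;R).$$

*Proof.* By exhaustion, assume $\bar R\subset Q$. It suffices to prove either the same inequality for all Borel sets, with Minkowski content in place of $P$, or the equivalent $L^1$ Poincaré inequality [18].

*Case $s\ge0$.* In the coordinates $z_i=\log(b_i/y_i)$, the normalized restriction $\bar m$ of $m$ to $R$ is log-concave on a box in $[0,\infty)^k$. By [19, Theorem 2.5], a log-concave probability measure on a convex body satisfies

$$\bar m(S_3)\ge d_\times(S_1,S_2)\,\bar m(S_1)\,\bar m(S_2)$$

for every measurable partition $S_1,S_2,S_3$. Here $d_\times(z,z')=\frac{|z-z'||e-e'|}{|e-z||z'-e'|}$, where $e,z,z',e'$ lie in this order on a chord with endpoints $e,e'$.

If $z_i<z_i'$, then $e_i\ge0$ gives $d_\times\ge(z_i'-z_i)/z_i$. Therefore

$$|y_i-y_i'|\le y_i(z_i'-z_i)\le y_i\log(b_i/y_i)\,d_\times\le r\,d_\times.$$

So $|y-y'|\le\sqrt k\,r\,d_\times$. Taking $S_3$ to be a thin Euclidean collar around $S_1$ in the $y$ coordinates proves the claim.

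*Case $s<0$.* We use a Lyapunov argument in the style of [20]. Rescale $R$ to the unit cube, with coordinates $x$, and write the density as $e^g$. Then

$$\partial_ig=(b_i-a_i)(\beta_i+|s|\alpha_iy^\alpha)/y_i\ge0.$$

On $Q_0=[\frac1{2k+1},1]^k$ we have $y_j\asymp b_j$, so $\partial_ig\asymp g_i:=\partial_ig(1,\dots,1)$.

The field $V_i=\min\{2kx_i,1-x_i\}$ is tangent to the boundary. The function $e^{-g}\operatorname{div}(e^gV)$ is at least $1$ outside $Q_0$, and at least $-k+c\sum g_i(1-x_i)$ on $Q_0$. Hence it is at least $1-(k+1)\mathbf 1_\Omega$, where

$$\Omega=\Big\{x\in Q_0:\ c\sum g_i(1-x_i)\le k+1\Big\}.$$

The set $\Omega$ is convex, and $g$ has bounded oscillation on it. For smooth $u$ with Lebesgue mean $\bar u$ on $\Omega$, integration by parts gives

$$\int|u-\bar u|e^g\le\sqrt k\int|\nabla_xu|e^g+(k+1)\int_\Omega|u-\bar u|e^g\le C\int|\nabla_xu|e^g.$$

The last step uses that the $L^1$ Poincaré constant of a convex set is at most its diameter [21]. Finally, $|\nabla_xu|\le r|\nabla_yu|$. □

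**Lemma 2. (Finite length for monomials):** For smooth $u$ on $Q$, put $M(t)=\int_{\{u=t\}}w/|\nabla u|$ and $P(t)=\int_{\{u=t\}}w$. Then $\int M/P\,dt\le C$.

The idea is that the mass of a set with small boundary can have only a few orders of magnitude.

*Proof.* For an integer $q\ge2$, divide $Q$ into cells of side $1/q$. Call a cell a *peak* if no cell sharing a face with it has at least twice its mass.

*Step 1: A set with small boundary has roughly the mass of a peak.* Suppose $m(A)>0$ and $P(A)\le c_0q\,m(A)$, where $c_0$ is a small constant. Call a cell *full* if $A$ contains at least half its mass. By Lemma 1, the other cells contain at most $C_0c_0m(A)\le m(A)/2$ of the mass of $A$. So the full cells have total mass at least $m(A)/2$.

Assign to each non-peak cell a neighbor of at least twice its mass. From each full cell, follow these assignments until the current cell is a peak or the next cell is not full. The cells whose paths end at $R$ have total mass at most

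$$\sum_{j\ge0}(2j+1)^k2^{-j}m(R)\le Cm(R).$$

If a terminal cell $R$ is not a peak, its assigned neighbor is heavier and not full. Lemma 1 on the box $R^*$ formed by these two cells gives $m(R)\le4C_0P(A;R^*)/q$. These boxes have bounded overlap, so the non-peak terminal cells have total mass at most $Cc_0m(A)$.

For small $c_0$, the full peaks therefore have total mass at least $c\,m(A)$. One of them satisfies

$$cq^{-k}m(A)\le m(R)\le2m(A).\tag{5}$$

*Step 2: Masses of peaks.* Let $R$ be a peak with upper corner $b$, and put $E=b^\alpha$ and $d=\sum\alpha_j$. Call $j$ *active* if $\alpha_j>0$. Choose an active $i$ with the smallest $b_i$, so that $b_i\le E^{1/d}$. We always have

$$|\log m(R)|\le C\log q+|s|E.\tag{6}$$

This suffices when $s=0$. Otherwise there are four cases.

(a) *$s<0$ and $b_i=1$.* All active coordinates of $b$ equal $1$. Since $w$ is coordinatewise nondecreasing, and is a monomial in the inactive coordinates, $q^{-C}m(Q)\le m(R)\le m(Q)$.

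(b) *$s<0$ and $b_i<1$.* The part of $R$ where $y_j\ge b_j-\frac1{2q}$ for all $j$ carries at least $2^{-k}m(R)$. On that part, increasing $y_i$ by $1/q$ increases $y^\alpha$ by at least $y^\alpha/(qy_i)\ge cE^{1-1/d}/q$. Since $R$ is a peak, $|s|E^{1-1/d}\le Cq$.

(c) *$s>0$ and $b_i\ge2/q$.* Map the $i$-th side of $R$ affinely onto $[b_i-\frac7{4q},b_i-\frac5{4q}]$. This sends $R$ into a neighboring cell, with Jacobian $1/2$. It reduces $y^\beta$ by at most a factor $8^{\beta_i}$, and decreases $y^\alpha$ by at least $y^\alpha/(4qy_i)\ge cE^{1-1/d}/q$. Again $|s|E^{1-1/d}\le Cq$.

(d) *$s>0$ and $b_i=1/q$.* Let $I$ be the set of active $j$ with $b_j=1/q$, and put

$$F_I(s)=\int_{(0,1)^I}y_I^{\beta_I}e^{-sy_I^{\alpha_I}}dy_I.$$

Rescaling the coordinates in $I$ gives $q^{-C}F_I(s)\le m(R)\le F_I(sq^{-d})$. Restricting one variable in $F_I(s)$ to $(0,q^{-d})$ gives $F_I(sq^{-d})\le q^CF_I(s)$.

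In cases (b) and (c), $E\le1$ implies $E^{d/(d+1)}\le E^{1-1/d}\le Cq/|s|$. Combining all cases with (5) and (6), we find that $\log m(A)$ lies in a finite union of intervals $\Sigma_q$, independent of $A$, with

$$|\Sigma_q|\le C\log q+C|s|\min\{1,(q/|s|)^{1+1/d}\}.$$

*Step 3: Summing over scales.* Let $0<m(A)\le m(Q)/2$ and $P(A)<\infty$. Take the smallest $j\ge1$ with $P(A)\le c_02^jm(A)$. Then $m(A)/P(A)\le C2^{-j}$, by minimality if $j\ge2$ and by Lemma 1 if $j=1$. Hence

$$\frac{m(A)}{P(A)}\le\Theta(\log m(A)),\qquad\Theta=C\sum_{j\ge1}2^{-j}\mathbf 1_{\Sigma_{2^j}}.$$

Moreover,

$$\int\Theta\le C\sum_{j\ge1}\Big(j2^{-j}+\min\{|s|2^{-j},(2^j/|s|)^{1/d}\}\Big)\le C.$$

Put $v(t)=m(u>t)$. By Sard's theorem and the co-area formula, $M=-v'$ almost everywhere. Where $v\le m(Q)/2$, we have $M/P\le|v'|\Theta(\log v)/v$. Since $v$ is monotone, the integral of this is at most $\int\Theta$. For the remaining levels, use $\{u<t\}$. □

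## Appendix II: Proof of Theorem 3

The function $f$ is nowhere locally constant. Indeed, by Assumption 2 the interior of a level set is also closed, and hence empty.

We use Hironaka's theorem in the following form [13], [11, Theorem 2.3]. Let $F$ be analytic and nonconstant near $x_0$, with $F(x_0)=0$. There is a proper analytic map $g$ from a $k$-dimensional manifold onto a neighborhood of $x_0$ that is a diffeomorphism over $\{F\ne0\}$. Each point of $g^{-1}(x_0)$ is the origin of coordinates in which $F\circ g=\pm y^\alpha$ and $\det Dg$ is $y^\beta$ times a nonvanishing analytic function.

Apply this to $f-f(x_0)$ at critical points. At regular points, use $f-f(x_0)$ as a coordinate. By compactness, after splitting coordinate cubes into orthants and rescaling, we obtain finitely many smooth maps $g_j$ on $\bar Q$. They are diffeomorphisms on $Q$, their images cover $B$ up to a null set, and

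$$f\circ g_j=f_j+c_jy^{\alpha^j},\qquad|\det Dg_j|\asymp y^{\beta^j}.\tag{7}$$

Let $M,P$ be the numerator and denominator in (4). Let $M_j,P_j$ be the quantities in Lemma 2 for $u=h\circ g_j$ and $s=c_j/\varepsilon$. Since $|\nabla(h\circ g_j)|\le C|\nabla h|\circ g_j$, a change of variables and the co-area formula give, almost everywhere,

$$M\le C\sum_je^{-f_j/\varepsilon}M_j,\qquad e^{-f_j/\varepsilon}P_j\le CP.$$

Thus $M/P\le C\sum_jM_j/P_j$, and Lemma 2 completes the proof. □

## Appendix III: Staleness Given the Position

Put $X_t=\theta(t/\eta)$ and $\delta=\eta T$, and rescale $W,\tau,\Pi$ accordingly. Then

$$dX_t=a^X_tdt+\sqrt{2\varepsilon}\,dW_t,\qquad a^X_t=-\nabla f(X_{t-\tau_t}).$$

From now on $\delta$ is small. Note that $\varepsilon\le C\delta$. Define

$$S_t=\sup_{t-\delta\le s\le t}|X_t-X_s|,\qquad\Lambda_t=1+\sup_{t-2\delta\le s\le t}|X_s|.$$

We treat two choices of a process $Y$, a potential $U$ and a number $\kappa$.

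*Case A (any delay).* Take $Y=X$, $U=f$ and $\kappa=1$.

*Case B (conservative delay).* Take $\kappa=\eta n$ and

$$Y_t=X_t-\int_{\Pi_t}\nabla f(X_s)\,ds,\qquad U(y)=\max_x\Big\{f(x)-\frac{|x-y|^2}{2\kappa}\Big\}.$$

By (3), the drift of $Y$ is $-\nabla f(X_t)$. For $\kappa L\le1/2$, the function $U$ is smooth, $\nabla U$ is $2L$-Lipschitz, and

$$\nabla U(x-\kappa\nabla f(x))=\nabla f(x),\qquad f\le U\le f+\kappa|\nabla f|^2.\tag{8}$$

Also $|Y_t-X_t+\kappa\nabla f(X_t)|\le L\kappa S_t$.

In both cases $dY=a\,dt+\sqrt{2\varepsilon}\,dW$, and the error $b=a+\nabla U(Y)$ satisfies

$$|b_t|\le C\kappa S_t.\tag{9}$$

Fix a long-run law $\nu$ and a sequence $t_i\to\infty$ defining it. Let $\bar{\mathbb E}F$ be the limit of $t_i^{-1}\int_{2\delta}^{t_i}\mathbb EF_t\,dt$ along a fixed free ultrafilter. On processes with bounded first moments, this functional is positive, linear and invariant under time shifts.

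**Lemma 3. (Moments):** For $q\ge2$, we have $\limsup_t\|\Lambda_t\|_{L^q}\le C(1+\sqrt{\varepsilon q})$. For each $K$ there is $G$ such that $\bar{\mathbb E}[\Lambda^2\mathbf 1_{\Lambda>G}]\le e^{-K/\varepsilon}$. Moreover,

$$\bar{\mathbb E}|a^X|^2+\bar{\mathbb E}|\nabla f(X)|^2\le C\varepsilon,\qquad\bar{\mathbb E}S^2\le C\varepsilon\delta.$$

*Proof.* Let $V=\sqrt{1+f}$. Since $|\nabla f|^2\le2Lf$, the gradient of $V$ is bounded. Also $\Delta V\le C$ and $\nabla V\cdot\nabla f\ge\mu V-C$. Outside a large ball $|\nabla\sqrt f|\ge\sqrt{\mu/2}$, so following the gradient flow to that ball shows that $V\asymp1+|x|$.

Itô's formula and the Burkholder–Davis–Gundy inequality give

$$\|V(X_t)\|_{L^q}\le e^{-\mu t}V(X_0)+C\int_0^te^{-\mu(t-s)}\|S_s\|_{L^q}ds+C(1+\sqrt{\varepsilon q}).$$

For $t\ge\delta$, the equation gives

$$\|S_t\|_{L^q}\le C\delta\sup_{t-\delta\le s\le t}\big(\|V(X_s)\|_{L^q}+\|S_s\|_{L^q}\big)+C\sqrt{\varepsilon\delta q}.$$

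These norms are finite on bounded intervals by linear growth. For small $\delta$, taking suprema shows that they are bounded, and taking upper limits proves the first claim. In particular, long-run laws exist. With $q=4/\varepsilon$, Markov's inequality bounds the tail expectation by $(C/G)^{2/\varepsilon}$.

Itô's formula for $f$ gives $-\bar{\mathbb E}[a^X\cdot\nabla f(X)]\le kL\varepsilon$. Hence $\bar{\mathbb E}|a^X|^2\le kL\varepsilon+L\bar{\mathbb E}[|a^X|S]$. The equation also gives $\bar{\mathbb E}S^2\le2\delta^2\bar{\mathbb E}|a^X|^2+C\varepsilon\delta$. For small $\delta$, these imply the last claims. □

Let $\nu_Y$ be the law of $Y$ under $\bar{\mathbb E}$. Take an independent vector $\xi$ with density $\mathcal K(u)\propto e^{-\sqrt{1+|u|^2}}$, and put $\hat Y=Y+\ell\xi$ for $\ell>0$. Its density $p=\nu_Y*\mathcal K_\ell$ is smooth and positive. All derivatives of $\log p$ are bounded, and $|\nabla\log p|\le1/\ell$.

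For smooth $F$ whose first two derivatives grow at most polynomially, Itô's formula and Lemma 3 give

$$\bar{\mathbb E}\big[\varepsilon\Delta F(\hat Y)+a\cdot\nabla F(\hat Y)\big]=0.\tag{10}$$

The same identity holds with $Y$ in place of $\hat Y$. The next lemma controls the staleness even at exponentially unlikely positions.

**Lemma 4. (Conditional staleness):** For each $K$ there is $c_K\in(0,1]$ such that, for $\ell\le c_K\varepsilon$, $z=\varepsilon\delta/\ell$ and every Borel $\varphi:\mathbb R^k\to[0,1]$,

$$\bar{\mathbb E}\big[(S^2/z^2+|\xi|^2)\varphi(\hat Y)\big]\le C\,\bar{\mathbb E}\varphi(\hat Y)+e^{-K/\varepsilon}.$$

*Proof.* Choose $G$ by Lemma 3, with an exponent large enough to absorb constants and powers of $1/\varepsilon$. On $\{\Lambda_t\le G\}$, the drifts of $X$ and $Y$ on $[t-\delta,t]$ are bounded by some $G'\ge1$. Set $c_K=1/(8G')$.

The function $\varphi_\ell(y)=\mathbb E\varphi(y+\ell\xi)$ satisfies $\varphi_\ell(y)\le e^{|y-y'|/\ell}\varphi_\ell(y')$. On $\{\Lambda_t\le G\}$, both $S_t$ and $|Y_t-Y_{t-\delta}|$ are at most

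$$\Xi=G'\delta+\sqrt{\varepsilon\delta}\,\zeta,\qquad\zeta=\sqrt{8/\delta}\sup_{t-\delta\le s\le t}|W_s-W_{t-\delta}|.$$

The variable $\zeta$ has a fixed sub-Gaussian law and is independent of the past at time $t-\delta$.

If $\Xi>C_1z$ with $C_1\ge2$, then $\Xi\le2\sqrt{\varepsilon\delta}\,\zeta$ and $\Xi/\ell\le\Xi^2/(C_1\varepsilon\delta)\le4\zeta^2/C_1$. Therefore, on $\{\Lambda_t\le G\}$,

$$S_t^2\varphi_\ell(Y_t)\le C_1^2z^2\varphi_\ell(Y_t)+4\varepsilon\delta\,\zeta^2e^{4\zeta^2/C_1}\varphi_\ell(Y_{t-\delta}).$$

Take $C_1$ large. Independence, shift invariance and $\varepsilon\delta\le Cz^2$ give the required bound on this event. On its complement, use $S\le2\Lambda$ and $z\ge c\varepsilon$.

For the term in $\xi$, the kernel $\tilde{\mathcal K}=(1+|u|^2)\mathcal K$ satisfies $|\nabla\tilde{\mathcal K}|\le2\tilde{\mathcal K}$. It also satisfies $\Delta\tilde{\mathcal K}\ge\tilde{\mathcal K}/2-C\mathcal K$, because $\Delta\tilde{\mathcal K}/\tilde{\mathcal K}\to1$ at infinity. Apply (10) for $Y$ to $\psi(y)=\mathbb E[(1+|\xi|^2)\varphi(y+\ell\xi)]$. This gives

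$$\tfrac12\bar{\mathbb E}\psi(Y)\le C\bar{\mathbb E}\varphi_\ell(Y)+\frac{2\ell}{\varepsilon}\Big(G'\bar{\mathbb E}\psi(Y)+C\bar{\mathbb E}[\Lambda\mathbf 1_{\Lambda>G}]\Big).$$

Since $2\ell G'/\varepsilon\le1/4$, the claim follows. □

## Appendix IV: Proofs of Theorems 1 and 2 and Corollary 1

Let $\pi_U\propto e^{-U/\varepsilon}$. In Case B, (8) and the identity $\int|\nabla f|^2\pi=\varepsilon\int\Delta f\,\pi$ give

$$Z^{-1}\int|e^{-U/\varepsilon}-e^{-f/\varepsilon}|\le kL\kappa.\tag{11}$$

**Lemma 5. (Comparison of densities):** Fix a ball $B_0$. In Case A, put $\ell=c\varepsilon$ and $\gamma=T$. In Case B, suppose $\eta nT$ is at most a fixed constant, and put $\ell=c\min\{\varepsilon,\sqrt{\kappa\delta\varepsilon}\}$ and $\gamma=\sqrt{\eta nT}$. For a suitable $c$ and all small $\delta$,

$$|\log(p/\pi_U)|\le C\gamma\quad\text{on }B_0.$$

*Proof. Choice of constants.* Enlarge $B_0$ so that $p$ and $\pi_U$ have mass at most $e^{-1/\varepsilon}$ outside it whenever $\ell\le\varepsilon$. This is possible by Lemma 3, the tail of $\xi$ and the quadratic growth of $f$. Fix $K\ge2+\sup_{B_0}(f+|\nabla f|^2)$ and $c=c_K$. Then choose a ball $B_1\supset B_0$ with $p(B_1^c)\le e^{-K/\varepsilon}$.

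Inequality (4) holds on $B_1$ with $U$ in place of $f$, with a uniform constant $D$. Only Case B needs an argument. The map $\Psi(y)=y+\frac\kappa2\nabla U(y)$ is a uniformly bi-Lipschitz diffeomorphism. For $y=x-\kappa\nabla f(x)$ we have

$$U(y)=f(x)-\tfrac\kappa2|\nabla f(x)|^2,\qquad\Psi(y)=x-\tfrac\kappa2\nabla f(x).$$

Thus $U-f\circ\Psi=O(\kappa^2)=O(\varepsilon)$ on bounded sets, and Appendix II applies with the maps $\Psi^{-1}\circ g_j$.

*An estimate on level sets.* Let $h=\log(p/\pi_U)$. Apply (10) to $F=\Phi(h)$, where $\Phi'=\varphi\in\mathcal C_c^\infty(\mathbb R;[0,1])$. Integration by parts gives

$$\varepsilon\int\varphi(h)|\nabla h|^2p=\bar{\mathbb E}\big[(\varphi(h)\nabla h)(\hat Y)\cdot(a+\nabla U(\hat Y))\big].$$

By (9), $|a+\nabla U(\hat Y)|\le C(\kappa S+\ell|\xi|)$. The Cauchy–Schwarz inequality and Lemma 4 yield

$$\int\varphi(h)|\nabla h|^2p\le\Gamma^2\Big(\int\varphi(h)p+e^{-K/\varepsilon}\Big),\qquad\Gamma=C\Big(\frac{\kappa\delta}{\ell}+\frac\ell\varepsilon\Big)\asymp\gamma.\tag{12}$$

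By approximation, this holds for every Borel $\varphi:\mathbb R\to[0,1]$. Using $2|\nabla h|\le\Gamma+|\nabla h|^2/\Gamma$, we obtain

$$\int\varphi(h)|\nabla h|p\le\Gamma\int_{B_1}\varphi(h)p+2\Gamma e^{-K/\varepsilon}.\tag{13}$$

Put $P(t)=\int_{\{h=t\}}p$ and $M(t)=\int_{\{h=t\}\cap B_1}p/|\nabla h|$. Let $\mathcal N$ be the set of regular values with $P>2\Gamma M$. Taking $\varphi=\mathbf 1_{\mathcal N}$ in (13) gives

$$\int_{\mathcal N}P\,dt\le4\Gamma e^{-K/\varepsilon}.\tag{14}$$

On each level set of $h$, the density $p$ is a constant multiple of $e^{-U/\varepsilon}$. So (4) gives $\int M/P\,dt\le D$. Hence the values of $h$ outside $\mathcal N$ form a set of measure at most $2\Gamma D$.

*The range of $h$.* Choose $x_0\in B_0$ with $p(x_0)\ge1/(2|B_0|)$. Suppose $|h(x_1)-h(x_0)|=(2D+3)\Gamma$ for some $x_1\in B_0$. For small $\delta$, this difference is at most $1/\varepsilon$. Also $\Gamma\ge\varepsilon$, and $|\nabla h|\le\varepsilon^{-2}$ on $B_0$ because $\ell\ge c\varepsilon^{3/2}$.

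Remove a length $\Gamma$ from each end of the interval between $h(x_0)$ and $h(x_1)$. This leaves an open interval $I$ of length $(2D+1)\Gamma$. For regular $t\in I$, both $\{h>t\}$ and $\{h<t\}$ occupy volume at least $c\varepsilon^{3k}$ in $B_0$. By the relative isoperimetric inequality in a ball, $\{h=t\}\cap B_0$ has area at least $c\varepsilon^{3k}$. On that set,

$$p=p(x_0)\,e^{t-h(x_0)}e^{-(U-U(x_0))/\varepsilon}\ge ce^{-(K-1)/\varepsilon}.$$

Now (14) gives $|I\cap\mathcal N|\le C\Gamma\varepsilon^{-3k}e^{-1/\varepsilon}<\Gamma$. Since $|I\setminus\mathcal N|\le2\Gamma D$, this contradicts the length of $I$.

By continuity, $|h-h(x_0)|\le(2D+3)\Gamma$ on $B_0$. Both $p$ and $\pi_U$ give $B_0$ mass at least $1-e^{-1/\varepsilon}$, so $|h(x_0)|\le C\gamma$. □

**Proof of Theorem 1.** For any $\ell>0$, apply (10) to $F=\log p$. With Lemma 3, this gives

$$\Big(\int|\nabla p|\Big)^2\le\int\frac{|\nabla p|^2}{p}\le\frac{\bar{\mathbb E}|a|^2}{\varepsilon^2}\le\frac C\varepsilon.$$

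Letting $\ell\to0$, we see that translating $\nu_Y$ by $v$ changes it by at most $C|v|/\sqrt\varepsilon$ in total variation. So, in both Cases A and B,

$$\|\nu_Y-\nu_Y*\mathcal K_r\|\le Cr/\sqrt\varepsilon\qquad(r>0).\tag{15}$$

The theorem follows from (15) and Lemma 5 in Case A. □

**Proof of Theorem 2.** We may assume that $\gamma=\sqrt{\eta nT}$ is small, since otherwise the bound is trivial. Then $\delta\le\gamma^2$ is small. In Case B, Lemma 5, (11) and (15) give $\|\nu_Y-\pi\|\le C\gamma$.

By Lemma 3, $\bar{\mathbb E}|X-Y|\le C\kappa\sqrt\varepsilon$. Applying (15) to both $\nu$ and $\nu_Y$,

$$\|\nu-\nu_Y\|\le Cr/\sqrt\varepsilon+C\kappa\sqrt\varepsilon/r.$$

For $r=\sqrt{\kappa\varepsilon}$, this is at most $C\sqrt\kappa\le C\gamma$. □

**Proof of Corollary 1.** Work in Case A, and let constants depend on $T$. Put $\rho=\min\{p/\pi,e^{CT}\}$, so that $\rho\pi=p$ on $B_0$. By (12) with $\varphi=1$, we have $\int|\nabla\rho|^2\pi\le C$. Since $\xi$ is centered, $\int f\,d\nu=\int fp+O(\varepsilon^2)$. The region outside $B_0$ is negligible by Lemma 3. It thus suffices to show that $\int(f/\varepsilon-\lambda)\rho\pi\to0$.

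Outside a neighborhood of $\{f=0\}$, this integral is exponentially small. Inside, a partition of unity on the resolution writes it as a finite sum of terms

$$Z^{-1}\int_Q(cy^\alpha/\varepsilon-\lambda)(\rho\circ g)\,\psi\,w,\qquad w=y^\beta e^{-cy^\alpha/\varepsilon}.$$

Here $g$ is as in (7), $c>0$, and $\psi$ is smooth and vanishes on the faces $y_i=1$.

Let $\lambda'=\min_j(\beta_j+1)/\alpha_j$. Suppose the minimum is attained by $r$ indices, one of which is $i$. The standard monomial asymptotics [11] give $\int w\asymp\varepsilon^{\lambda'}\log^{r-1}(1/\varepsilon)$. Applied with $\beta_i+2$ in place of $\beta_i$, they give $\int y_i^2w=o(\int w)$. Since $\int w\le CZ$, we have $\lambda'\ge\lambda$, and $\int w=o(Z)$ if $\lambda'>\lambda$. We may therefore replace $\lambda$ by $\lambda'$ in each term.

Finally, $\partial_i(y_iw)=\alpha_i(\lambda'-cy^\alpha/\varepsilon)w$. Integration by parts and the Cauchy–Schwarz inequality bound the term by $C(Z^{-1}\int y_i^2w)^{1/2}=o(1)$. □

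## Appendix V: Proof of Theorem 4

In regime (i), use Case A and put

$$\omega=\delta,\quad g=\mathbf 1_Jf'',\quad A_t=X_t-X_{t-\delta},\quad R_t=\int_{t-\delta}^t(X_t-X_s)\,ds.$$

In regime (ii), use Case B, where $\kappa=\delta$, and put

$$\omega=\frac{\delta^2}2,\quad g=(f'')^2,\quad A_t=\int_{t-\delta}^t(X_t-X_s)\,ds,\quad R_t=\int_{t-\delta}^t(s-t+\delta)(X_t-X_s)\,ds.$$

In both regimes, $\omega/\varepsilon$ has a finite limit $c_*$, and $H'=c_*gf'$. Also

$$dR=\omega\,dX-A\,dt,\qquad|R|\le\omega S,\qquad|A|+|b|\le C\omega S/\delta.$$

When $Y$ lies in a bounded set,

$$b=g(Y)A+O\big(\omega S(\delta+S)/\delta\big).\tag{16}$$

For $S>1$, this follows from the preceding bounds. For $S\le1$, it is Taylor's formula. In regime (ii), we apply that formula to $b=U'(Y)-U'(Y-r)$, where $r=\int_{t-\delta}^t(f'(X_t)-f'(X_s))\,ds$, and use $U''=f''+O(\delta)$ and $X-Y=O(\delta)$.

*Compactness.* Write $\langle F\rangle=Z\,\bar{\mathbb E}[Fe^{U(Y)/\varepsilon}]$ and $\rho=Ze^{U/\varepsilon}\nu_Y$. For intervals $I$ in a fixed bounded set,

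$$\langle S^j\mathbf 1_I(Y)\rangle\le C\delta^j(|I|+\varepsilon),\qquad j=0,1,2.\tag{17}$$

To see this, take $B_0$ large in Lemma 5. Here $\ell\asymp\varepsilon$ and $\gamma=O(1)$, so $p\le Ce^{-U/\varepsilon}/Z$ on $B_0$. Let $I'$ be the $\ell$-neighborhood of $I$. Restricting to $|\xi|\le1$ gives

$$e^{U(Y)/\varepsilon}\mathbf 1_I(Y)\le C\,\mathbb E_\xi\big[e^{U(\hat Y)/\varepsilon}\mathbf 1_{I'}(\hat Y)\big].$$

This proves (17) for $j=0$. Lemma 4 with $\varphi=e^{(U-K+2)/\varepsilon}\mathbf 1_{I'}$ proves it for $j=2$, and the Cauchy–Schwarz inequality gives $j=1$.

For $\chi\in\mathcal C_c^\infty$, apply (10) for $Y$ with $F'=\chi e^{U/\varepsilon}$:

$$\varepsilon\langle\chi'(Y)\rangle+\langle b\chi(Y)\rangle=0.\tag{18}$$

By (17) and (18), $\rho$ is a locally bounded function whose variation on $I$ is at most $C(|I|+\varepsilon)$. Along subsequences, it therefore converges locally uniformly to a locally Lipschitz function $\rho_0$.

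*Identification of the limit.* For $q\in\mathcal C_c^\infty$, put $F=qe^{U/\varepsilon}$. Itô's formula for $F(Y)R$ gives

$$\bar{\mathbb E}[FA]=\bar{\mathbb E}\big[\omega Fa^X+2\varepsilon\omega F'+R(\varepsilon F''-U'F')+RbF'\big].$$

On the support of $q$, we have $a^X=-f'(Y)+O(\delta+S)$ and

$$\varepsilon F'=e^{U/\varepsilon}(qf'+O(\delta)),\qquad\varepsilon F''-U'F'=e^{U/\varepsilon}\big((U'q)'+\varepsilon q''\big).$$

With (17), these imply

$$\langle q(Y)A\rangle=\omega\langle(qf')(Y)\rangle+O(\omega\delta).$$

By (17), the same relation holds with error $o(\omega)$ for $q=\chi g$, after smoothing its jumps on arbitrarily short intervals. Combining this with (16) and (18),

$$\int\rho_0\,(\chi'+c_*\chi gf')=0.$$

Thus $\rho_0$ is a constant multiple of $e^H$.

The masses of $\nu_Y$ and $\pi_H$ outside a large interval tend to zero, by Lemma 3 and the bound $|H(x)|\le C(1+x^2)$. By (11) and normalization, $\|\nu_Y-\pi_H\|\to0$ along the subsequence, and hence along the whole family. Finally, $\nu=\nu_Y$ in regime (i), while in regime (ii) the proof of Theorem 2 gives $\|\nu-\nu_Y\|\le C\sqrt\delta\to0$. □
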